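# The Abstract Duality Theorem and Minimal Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gover's abstract duality theorem extends the Kantorovich duality to sublinear functionals on convex cones in an arbitrary topological vector space. Its original proof rests on the Hahn-Banach theorem, and the proof of its convex version rests on a separation theorem.

In this note, I prove both versions in full generality directly from Zorn's lemma. The proof uses one observation: a minimal convex function vanishing at the origin must be equal to $2f(v/2)$ and then to $f(x+v)-f(x)$, so it is linear. No extension or separation theorem is used.

## Conventions

- Vector spaces are real. For a topological vector space (tvs) $V$, the space of continuous linear functionals is $V^*$. A tvs need not be Hausdorff or locally convex.
- A *convex cone* is a non-empty set closed under linear combinations with non-negative coefficients. A functional is *sublinear* if it is subadditive and positively homogeneous.
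- A set $N\subset V$ is *absorbing* if, for each $v\in V$, $tv\in N$ for all small $t\ge0$. Neighborhoods of $0$ in a tvs are absorbing.
- $\max\emptyset=-\infty$ and $\min\emptyset=\inf\emptyset=\infty$.

## 1 Introduction

### 1.1 The Kantorovich duality

Let $\mu,\nu$ be probability measures on compact metric spaces $X,Y$ and let $c\in C(X\times Y)$. The Kantorovich duality (see Theorem 5.10 in [9]) states that
$$\min_{\pi}\int c\,d\pi=\sup\left\{\int\psi\,d\mu+\int\varphi\,d\nu;\ \psi(x)+\varphi(y)\le c(x,y)\right\},$$
where $\pi$ ranges over the non-negative measures with marginals $\mu,\nu$, and $\psi,\varphi$ are continuous.

Gover [1] gave a form of this duality in which measures are replaced by functionals on a tvs. He applied it to transport of vector measures, constrained transport, games and moment problems.

### 1.2 Results

I give a new proof of the abstract duality theorem (Theorem 2.9 in [1], Theorem 2.2 below), including the existence of a maximizer and the criterion for finiteness.

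That theorem implies the Hahn-Banach theorem (Example 2.15 in [1]), so quoting Hahn-Banach leaves the existence part of the work outside the proof. Here the whole argument, starting from Zorn's lemma, is in Sections 2.3 and 2.4.

The shortest self-contained route previously known to me goes through minimal *sublinear* functionals, as in König [3] and Simons [6]. It requires an auxiliary functional, defined by an infimum, which must be proved finite and sublinear. Minimizing among *convex* functions removes this construction. It also removes the need for a separate geometric argument in the convex version (Theorem 2.27 in [1]).

### 1.3 Outline of the work

Section 2 contains the two abstract theorems, their proofs and a comparison with earlier proofs. Section 3 recalls how the duality for vector measures follows.

## 2 The abstract duality theorem

### 2.1 Settings and notations

The notation follows [1].

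- $V$ is a tvs and $u\in V$.
- $Q\subset V$ is a convex cone, and $x\ge y$ means $x-y\in Q$.
- $K$ is a convex cone in some vector space, and $k^*:K\to\mathbb R$ is sublinear.
- $h:K\to V$ satisfies $h(\lambda k)=\lambda h(k)$ for $\lambda\ge0$ and $h(k+k')\ge h(k)+h(k')$.
- $\Phi(v):=\{k\in K;\ h(k)\ge v\}$ for $v\in V$.
- $\Pi:=\{v^*\in V^*;\ v^*\ge0\text{ on }Q,\ v^*\circ h\le k^*\text{ on }K\}$.
- $k^*$ is called *$h$-positive* if $k^*\ge0$ on $\Phi(0)$.

**Assumption 2.1.** There are a map $s:V\to K$, a neighborhood $N$ of $0$ and $M>0$ such that $s(v)\in\Phi(v)$ for all $v\in V$, and $k^*(s(v))\le M$ for all $v\in N$.

### 2.2 Statement of the theorem

**Theorem 2.2** (Abstract duality). *If Assumption 2.1 holds, then*
$$\max_{v^*\in\Pi}v^*(u)=\inf_{k\in\Phi(u)}k^*(k).$$
*The common value is finite if $k^*$ is $h$-positive, and is $-\infty$ otherwise.*

### 2.3 A preliminary lemma

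**Lemma 2.3.** *If $F:V\to\mathbb R$ is convex and $F(0)=0$, then there is a linear functional $f\le F$.*

*Proof.* Let $G$ be the set of convex $g:V\to\mathbb R$ with $g(0)=0$ and $g\le F$, ordered pointwise. It contains $F$. Every $g\in G$ satisfies $g(v)\ge-g(-v)\ge-F(-v)$, so the pointwise infimum of a non-empty chain in $G$ is finite. It is convex, because any two members of the chain can be replaced by the smaller one. It therefore lies in $G$, and by Zorn's lemma $G$ has a minimal element $f$.

- *Dilation.* By convexity and $f(0)=0$,
$$2f(v/2)\le f(v).$$
The left side, as a function of $v$, belongs to $G$. By minimality, equality holds.

- *Translation.* Fix $x\in V$. By the equality just proved and convexity,
$$f(x+v)-f(x)=2f\left(\frac{x+v}{2}\right)-f(x)\le f(v).$$
Again the left side belongs to $G$, so equality holds.

Thus $f$ is additive. In particular $-f(v)=f(-v)$ is convex as well, so $f$ is affine. Since $f(0)=0$, it is linear. ∎

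### 2.4 Proof of the theorem

*Proof (of Theorem 2.2).* Put $p(v):=\inf_{\Phi(v)}k^*$, so that $p(v)\le k^*(s(v))<\infty$. If $v^*\in\Pi$ and $k\in\Phi(u)$, then $v^*(u)\le v^*(h(k))\le k^*(k)$. Hence
$$v^*(u)\le p(u)\qquad\forall v^*\in\Pi.\tag{1}$$
If $k\in\Phi(v)$, $k'\in\Phi(v')$ and $a,b\ge0$, then $h(ak+bk')\ge av+bv'$. Hence
$$p(av+bv')\le a\,k^*(k)+b\,k^*(k').\tag{2}$$

*Case 1. $k^*$ is not $h$-positive.* Choose $k'\in\Phi(0)$ with $k^*(k')<0$. By (2), $p(u)\le k^*(s(u))+b\,k^*(k')$ for all $b\ge0$. So $p(u)=-\infty$, and $\Pi=\emptyset$ by (1).

*Case 2. $k^*$ is $h$-positive.* Then $p(0)=0$, and (2) gives $0\le k^*(k)+k^*(s(-v))$ for all $k\in\Phi(v)$. So $p$ is finite. Taking infima in (2) shows that it is convex and subadditive. Lemma 2.3, applied to $F(v)=p(u+v)-p(u)$, gives a linear $v^*$ with
$$v^*(v)\le p(u+v)-p(u)\le p(v)\qquad\forall v\in V.$$
It remains to substitute values of $v$.

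- For $v=-q$ with $q\in Q$, we have $0\in\Phi(v)$, so $v^*(q)\ge0$.
- For $v=h(k)$, we have $k\in\Phi(v)$, so $v^*(h(k))\le k^*(k)$.
- For $v\in N$, we get $v^*(v)\le M$. So $|v^*|\le\varepsilon M$ on the neighborhood $\varepsilon(N\cap-N)$ for every $\varepsilon>0$, and $v^*$ is continuous.
- For $v=-u$, the first inequality gives $v^*(u)\ge p(u)$.

Therefore $v^*\in\Pi$, and by (1) it attains the maximum, with the finite value $p(u)$. ∎

**Remark 2.4.** The topology was used only to check continuity. So the proof also covers the discrete topology, which is used in some examples of [1].

### 2.5 The convex version

The same argument applies without homogeneity, once the lemma allows the value $\infty$.

**Lemma 2.5.** *Lemma 2.3 holds for every convex $F:V\to\mathbb R\cup\{\infty\}$ with $F(0)=0$ which is finite on an absorbing set.*

*Proof.* Allow the members of $G$ to take the value $\infty$. Given $v$, choose $t>0$ with $F(-tv)<\infty$. By convexity,
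$$g(v)\ge-g(-tv)/t\ge-F(-tv)/t\qquad\forall g\in G.$$
So the infimum of a chain never takes the value $-\infty$, and a minimal $f$ exists as before. The dilation step is unchanged, and gives $f(v)=2^nf(2^{-n}v)\le2^nF(2^{-n}v)<\infty$ for large $n$. Thus $f$ is finite, and the rest of the proof is unchanged. ∎

**Theorem 2.6** (Theorem 2.27 in [1]). *Let $K$ be a convex set and $k^*:K\to\mathbb R$ convex. Let $Q$ be a convex subset of a tvs $V$ which is closed under addition, and let $h:K\to V$ satisfy*
$$h(tk+(1-t)k')-th(k)-(1-t)h(k')\in Q\qquad\forall k,k'\in K,\ t\in[0,1].$$
*Assume there are a neighborhood $N$ of $0$, a map $s:N\to K$ and $M\in\mathbb R$ such that $h(s(v))-v\in Q$ and $k^*(s(v))\le M$ on $N$. Then*
$$\max_{v^*\in V^*}\ \inf_{(k,q)\in K\times Q}\left[v^*(q-h(k))+k^*(k)\right]=\inf_{k\in h^{-1}(Q)}k^*(k).$$

*Proof.* Define $\Phi$ and $p$ as above. Then $p\le M$ on $N$, and the right side is $p(0)$. Restricting to $q=h(k)$ shows that each infimum on the left is at most $p(0)$. This settles the case $p(0)=-\infty$, so assume $p(0)\in\mathbb R$.

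The hypotheses on $Q$, $h$ and $k^*$ give (2) whenever $a+b=1$. For $v\in V$, choose $t>0$ with $-tv\in N$. Using $k'=s(-tv)$ in (2) gives
$$(1+t)\,p(0)\le t\,k^*(k)+M\qquad\forall k\in\Phi(v).$$
So $p>-\infty$ everywhere, and $p$ is convex by (2).

Lemma 2.5 gives a linear $v^*\le p-p(0)$. It is bounded above on $N$, hence continuous. Since $k\in\Phi(h(k)-q)$,
$$v^*(h(k)-q)\le k^*(k)-p(0)\qquad\forall(k,q)\in K\times Q,$$
so $v^*$ attains the value $p(0)$. ∎

### 2.6 Related theorems and proofs

The value function $p$ is a standard tool of convex duality (see [10]). Its use for this theorem, and the substitutions showing that a linear minorant of $p$ belongs to $\Pi$, are taken from [1]. There the maximizer is obtained by defining a functional on $\operatorname{span}\{u\}$ and extending it by Hahn-Banach. The convex version is proved separately, by separating two convex subsets of $V\times\mathbb R$ and excluding a vertical hyperplane.

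The Hahn-Banach theorem itself can be proved by adding one dimension at a time (Theorem 3.2 in [5]), by cones (3.4 in [2]), or by showing that a minimal sublinear functional is linear [3, 6]. The last proof is the closest to the one above, and the idea of taking a minimal function comes from it. In its usual form, a minimal sublinear $f$ is compared with
$$v\mapsto\inf_{\lambda\ge0}\left[f(v+\lambda x)-\lambda f(x)\right],\tag{3}$$
which must first be shown to be finite, positively homogeneous and subadditive. Infima of this kind are also used to prescribe values of the linear functional, as in Pták's proof of the Mazur-Orlicz theorem [4] and in Theorem 4 of [7].

The statements of Lemmas 2.3 and 2.5 are classical: they assert the existence of an algebraic subgradient. They are normally reduced to the sublinear case through the directional derivative
$$v\mapsto\inf_{t>0}F(tv)/t,\tag{4}$$
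or through a Minkowski functional of the epigraph (see Lemma 4.1 and Remarks 3.6 and 4.2 in [8]).

The translation and dilation in Lemma 2.3 are single steps toward the infima (3) and (4). Among sublinear functionals a single step is not available, since it may leave the class. For example, $v\mapsto|1+v|-1$ is not sublinear. Among convex functions both steps are admissible, and minimality turns each into an identity, so neither infimum has to be formed. I have not seen this argument elsewhere, although the literature on the Hahn-Banach theorem is very large.

## 3 Optimal transport for vector measures

For completeness, I recall the main application in [1]. The substitution below is Gover's.

- $X,Y$ are compact metric spaces and $c\in C(X\times Y)$.
- $S$ is a Banach space, and $\mathcal F\subset S^*$ is a subspace separating its points, with the norm of $S^*$.
- $\mu,\nu$ are $S$-valued measures on $X,Y$ with Bochner integrable densities with respect to non-negative measures $|\mu|,|\nu|$. We write $\int\psi\,d\mu:=\int\langle\psi,\frac{d\mu}{d|\mu|}\rangle\,d|\mu|$, and likewise for $\nu$.
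- $\eta:X\times Y\to S$ is norm bounded, and continuous for the weak topology generated by $\mathcal F$.
- On $K:=C(X,\mathcal F)\times C(Y,\mathcal F)$, put
$$h(\psi,\varphi)(x,y):=\langle\psi(x)+\varphi(y),\eta(x,y)\rangle,\qquad k^*(\psi,\varphi):=\int\psi\,d\mu+\int\varphi\,d\nu.$$
- $\Pi(\mu,\nu,\eta)$ is the set of finite non-negative Borel measures $\pi$ on $X\times Y$ with $\int h(k)\,d\pi=k^*(k)$ for all $k\in K$.

**Corollary 3.1** (Theorem 3.21 in [1]). *If some $e\in C(X,\mathcal F)$ satisfies $\langle e(x),\eta(x,y)\rangle\equiv1$, then*
$$\min_{\pi\in\Pi(\mu,\nu,\eta)}\int c\,d\pi=\sup\left\{\int\psi\,d\mu+\int\varphi\,d\nu;\ h(\psi,\varphi)\le c\right\}.$$

*Proof.* Let $V=C(X\times Y)$ with the supremum norm, and let $Q$ be its cone of non-negative functions. The assumptions on $\eta$ give $h(K)\subset V$. Assumption 2.1 holds with $s(v)=(\|v\|_\infty e,0)$.

Since $K$, $h$ and $k^*$ are linear, $v^*\circ h\le k^*$ is equivalent to $v^*\circ h=k^*$. By the Riesz representation theorem, the positive linear functionals on $V$ are the integrals against finite non-negative Borel measures. Hence $\Pi=\Pi(\mu,\nu,\eta)$. Apply Theorem 2.2 with $u=-c$ and replace $k$ by $-k$. ∎

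Taking $S=\mathcal F=\mathbb R$ and $\eta\equiv1$ gives the duality of Section 1.1.

## 4 Conclusion

The theorems above are Gover's, with their hypotheses unchanged. The contribution of this note is the proof:

- The maximizer comes from two applications of midpoint convexity to a minimal function.
- Zorn's lemma is the only theorem quoted in the proofs of Theorems 2.2 and 2.6.
- One argument gives both the sublinear and the convex version.
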